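# On the Identifiability of Ordinal–Ordinal Edges in Causal DAGs under Linear Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear parametric model (LPM) of Mishra and Mitra (2026), three values at each endpoint suffice to orient an edge between an ordered-logit node and an exponential-family node. We ask how many categories are needed when both endpoints are ordered-logit nodes. The edge is identifiable at every parameter value unless one endpoint is binary or the numbers of categories are $3\times3$, $3\times4$, $3\times5$, $4\times4$ or $5\times5$. Thus two five-point scales can be reversible, while a four-point scale paired with a five-point scale cannot. The five exceptions occur at every nonzero edge weight, and their parameters are given by an elliptic recurrence. For graphs with ordinal–ordinal and mixed edges and no binary nodes, we then determine all DAGs that generate a given distribution, assuming neither faithfulness nor a known skeleton.

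## 1. Introduction

Conditional independence determines a causal directed acyclic graph (DAG) only up to Markov equivalence. Parametric assumptions can do better. In the LPM of Mishra and Mitra (2026), each node depends on a weighted sum of its parents through an ordered logit or a one-parameter exponential family. They orient every edge between nodes of unlike type, at every parameter value, provided each endpoint takes at least three values.

Their theorem for whole graphs requires every edge to be of this mixed kind. It therefore excludes edges such as the one from an exposure grade to a severity grade. For those edges the asymmetry behind their proof is absent, since both orientations use the same family.

This paper settles the ordinal–ordinal case. The contributions are the following.

1. When both variables have at least three categories, we prove that the edge is identifiable at every parameter value if one variable has at least six, or if one has four and the other five (Theorem 1).
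2. We prove that identifiability fails for every other pair of sizes (Theorem 2), and we parametrize all failures without a binary endpoint (Proposition 1).
3. We find every DAG that generates the distribution of a given LPM with ordinal–ordinal and mixed edges and no binary nodes (Theorem 3). This gives a necessary and sufficient graphical condition for identifiability at every parameter value (Corollary 1).

### 1.1 Notation

A DAG $\mathcal G$ has node set $\mathcal V$ and parent sets $\mathcal P_{\mathcal G}(k)$. Node $k$ carries the variable $X_k$, and $\mathbf x_{\mathcal C}$ lists the values on a set $\mathcal C\subseteq\mathcal V$. We write $\sigma(z)=(1+e^{-z})^{-1}$.

### 1.2 Related Works

The closest result is that of Ni and Mallick (2022). They give each level of the cause a free score and prove that an ordinal–ordinal edge is identifiable for almost all parameters, unless both variables are binary. Their analyticity argument does not locate the exceptional set. With three or more levels, the equally spaced scores of the LPM themselves form a null set in their parameter space.

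Mixed edges were treated by Mishra et al. (2026) and, at every parameter value, by Mishra and Mitra (2026). The latter paper covers a binary endpoint, and it identifies the orientation of a given bipartite skeleton. Theorem 3 removes the need to know the skeleton and admits ordinal–ordinal edges.

An edge can be reversed exactly when two conditional distributions are compatible (Arnold and Press, 1989). Our bivariate results therefore also say when two ordered-logit regressions on each other have a joint law, a question that matters for iterative imputation (Liu et al., 2014). Lemma 1 is a finite form of the separation-of-variables argument standard in that field (Arnold et al., 1999).

The recurrence in Proposition 1 is the map of McMillan (1971). Its relation to biquadratic curves, elliptic functions and Poncelet polygons is classical (Griffiths and Harris, 1978; Quispel et al., 1988). The proof of Theorem 3 borrows the choice of a sink and its last child from Peters et al. (2014, Proposition 29). Its conclusion is an analogue of the covered-edge theorem of Chickering (1995).

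Section 2 sets up the models, Section 3 states the results, and Section 4 gives examples. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Linear Parametric Models

An LPM is a positive density that factorizes over a DAG with nonzero edge weights. A root has an arbitrary positive marginal. Any other node $k$ depends on $z_k=\sum_{l\in\mathcal P_{\mathcal G}(k)}w_{lk}X_l$ in one of two ways.

- An *ordinal node* takes values in $\{1,\dots,s_k\}$, with $\Pr(X_k\le j\mid z_k)=\sigma(\gamma_{kj}-z_k)$ for strictly increasing cutpoints (McCullagh, 1980).
- An *exponential-family node* has density proportional to $H_k(x)\exp(\eta_k(z_k)T_k(x))$, with $\eta_k$ strictly monotone and $T_k$ non-constant.

We use two results of Mishra and Mitra (2026, Theorems 1 and 2). In both, $X$ is ordinal with at least three categories and $Y$ is an exponential-family node.

- **(M1)** If $Y$ has at least three support points, no law is an LPM on both $X\to Y$ and $Y\to X$.
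- **(M2)** If $Y$ has two support points and $\eta(z)=z$, some law is an LPM on both.

### 2.2 Ordinal–Ordinal LPM

Let $X\in\{1,\dots,s\}$ and $Y\in\{1,\dots,t\}$. After absorbing constants into the cutpoints, the forward model $\mathcal M_{X\to Y}$ and the reverse model $\mathcal M_{Y\to X}$ require, respectively,

$$
\Pr(Y\le j\mid X=i)=\sigma\!\left(\gamma_j-w\left(i-\tfrac{s+1}2\right)\right),\qquad
\Pr(X\le i\mid Y=j)=\sigma\!\left(\delta_i-v\left(j-\tfrac{t+1}2\right)\right),
\tag{1}
$$

with $w,v\neq0$.

**Definition 1.** A law in $\mathcal M_{X\to Y}\cap\mathcal M_{Y\to X}$ is **reversible**. The edge is **distributionally identifiable** if no reversible law exists.

We work in the coordinates

$$
x_i=\tanh\frac{w(2i-s-1)}4,\qquad y_j=\tanh\frac{v(2j-t-1)}4,\qquad
a_i=\tanh\frac{\delta_i}2,\qquad b_j=\tanh\frac{\gamma_j}2,
\tag{2}
$$

where $a_0=b_0=-1$ and $a_s=b_t=1$. Put

$$
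A_i(y)=(1-a_{i-1}y)(1-a_iy),\qquad B_j(x)=(1-b_{j-1}x)(1-b_jx).
$$

Since $2\sigma(z)=1+\tanh(z/2)$, the conditionals (1) become

$$
p_{Y\mid X}(j\mid i)=\frac{(b_j-b_{j-1})(1-x_i^2)}{2B_j(x_i)},\qquad
p_{X\mid Y}(i\mid j)=\frac{(a_i-a_{i-1})(1-y_j^2)}{2A_i(y_j)}.
\tag{3}
$$

Two positive conditionals are *compatible*, meaning that they come from one joint law, exactly when their ratio is a function of $i$ times a function of $j$. The joint law is then unique (Arnold and Press, 1989). Compatibility in (1) is therefore equivalent to

$$
\lambda_jB_j(x_i)=\mu_iA_i(y_j)\quad\text{for all }i,j,\quad\text{for some }\lambda_j,\mu_i>0.
\tag{4}
$$

Let $\theta_{ij}=p_{ij}p_{i+1,j+1}/(p_{i,j+1}p_{i+1,j})$ be the local odds ratios, and set

$$
D_i(b)=\log\frac{1-bx_i}{1-bx_{i+1}},\qquad \tilde D_j(a)=\log\frac{1-ay_j}{1-ay_{j+1}}.
$$

Increments of this kind also underlie the proof of (M2). For a reversible law, (3) gives

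$$
\log\theta_{ij}=D_i(b_{j+1})-D_i(b_{j-1})=\tilde D_j(a_{i+1})-\tilde D_j(a_{i-1}).
\tag{5}
$$

On $[-1,1]$, the derivative of $D_i$ has the sign of $w$ and that of $\tilde D_j$ has the sign of $v$. Hence $wv>0$. Reversing the order of the categories of $Y$ preserves both model classes and changes both signs, so **we assume $w,v>0$** in the bivariate arguments.

## 3. Identifiability

### 3.1 Identifiability in Bivariate Case

Condition (4) says that one matrix is quadratic in $x_i$ along each column and quadratic in $y_j$ along each row. A single polynomial therefore encodes both models.

**Lemma 1.** *Let $s,t\ge3$. The conditionals (1) are compatible if and only if there are $\lambda_j,\mu_i>0$ and a polynomial $Q$, of degree at most two in each variable, such that*

$$
Q(x,y_j)=\lambda_jB_j(x),\qquad Q(x_i,y)=\mu_iA_i(y)\qquad\text{for all }i,j,x,y.
\tag{6}
$$

*Proof.* See Appendix A.1.

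The next restriction fixes the position of the cutpoints relative to the linear predictor. It also drives the multivariate result.

**Lemma 2.** *Let $s,t\ge3$. If the conditionals (1) are compatible, then **the cutpoints are centred**: $\gamma_j=-\gamma_{t-j}$ and $\delta_i=-\delta_{s-i}$ for all $i,j$.*

*Proof.* See Appendix A.2.

Together the lemmas reduce all parameters to two. For $\alpha,\kappa>0$, define

$$
f_0=0,\qquad f_1=\alpha,\qquad f_{n+1}=\frac{2\kappa f_n}{1-\alpha^2f_n^2}-f_{n-1},\qquad f_{-n}=-f_n,
\tag{7}
$$

for as long as the denominators are nonzero.

**Proposition 1.** *Let $s,t\ge3$ and $w,v>0$. The conditionals (1) are compatible if and only if, for some $\alpha,\kappa>0$, the sequence (7) is defined up to $n=\max(s,t)$, has $f_s,f_t>0$, and satisfies*

$$
x_i=f_t\,f_{2i-s-1},\qquad y_j=f_s\,f_{2j-t-1},\qquad a_i=\frac{f_{2i-s}}{f_s},\qquad b_j=\frac{f_{2j-t}}{f_t}
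\tag{8}
$$

*for all $i,j$.*

*Proof.* See Appendix A.3.

**Theorem 1.** *Let $s,t\ge3$. If $\max(s,t)\ge6$ or $\{s,t\}=\{4,5\}$, then **the edge is distributionally identifiable**.*

*Proof.* See Appendix A.5.

The number six comes from a degree count. Equal spacing of the linear predictor makes each of $a_1,\dots,a_{s-1}$ a root of one nonzero polynomial of degree at most four. The $4\times5$ case passes this count and is excluded through Proposition 1.

### 3.2 Analysis of Non-Identifiability

Theorem 1 cannot be extended to any other pair of sizes.

**Theorem 2.** *Let $s,t\ge 2$. **The edge is not distributionally identifiable** if $\min(s,t)=2$, or if $(s,t)$ is, up to order, one of*

$$
(3,3),\quad(3,4),\quad(3,5),\quad(4,4),\quad(5,5).
\tag{9}
$$

*In the cases (9), a reversible law exists for every forward weight $w\ne0$.*

*Proof.* See Appendix A.6. The binary case is essentially (M2).

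Table 1 collects the classification.

| $s\backslash t$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| 2 | no | no | no | no | no |
| 3 | no | no | no | no | **yes** |
| 4 | no | no | no | **yes** | **yes** |
| 5 | no | no | **yes** | no | **yes** |
| $\ge6$ | no | **yes** | **yes** | **yes** | **yes** |

*Table 1: Is the edge identifiable at every parameter value?*

**Remark 1.** Proposition 1 explains why the table is not monotone. By (2), the numbers $\operatorname{artanh}x_i$ must be equally spaced, and so must the $\operatorname{artanh}y_j$. For the antisymmetric lists in (8), this is automatic with three terms and imposes one equation on $(\alpha,\kappa)$ with four or five. When $s=t$ the two equations coincide. When $\{s,t\}=\{4,5\}$ they differ, and they have no admissible common solution.

**Remark 2.** When $s=t\ge3$, formula (8) gives $v=w$ and $\delta=\gamma$. Every square reversible table with $w>0$ is therefore a symmetric matrix.

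### 3.3 Multivariate Identifiability

Fix the nodes and their types, and suppose every node takes at least three values. Call a DAG *admissible* if no edge joins two exponential-family nodes. All DAGs on ordinal nodes are admissible.

**Definition 2.** Let $p$ be an LPM on an admissible DAG $\mathcal G$. An edge $k\to l$ is **loose** if both endpoints are ordinal, $k$ is the only parent of $l$, and the marginal law of $(X_k,X_l)$ is reversible. For a root $r$, let $\mathcal T_r$ consist of $r$ and all nodes reached from it by directed paths of loose edges.

The sets $\mathcal T_r$ are disjoint, and each carries a tree of loose edges. To *re-root* $\mathcal T_r$ is to direct that tree away from a chosen node, leaving all other edges unchanged.

**Theorem 3.** *Let $p$ be an LPM on an admissible DAG $\mathcal G$. **The admissible DAGs on which $p$ is an LPM are exactly those obtained from $\mathcal G$ by re-rooting the trees $\mathcal T_r$.** Their number is $\prod_r|\mathcal T_r|$.*

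*Proof.* See Appendix A.7.

In particular, the skeleton is always identifiable, and so is every edge into a node with two or more parents. A second parent translates the cutpoints, whereas Lemma 2 allows them only one position.

**Corollary 1.** *An admissible DAG is identifiable among admissible DAGs at every parameter value **if and only if** it has no edge $k\to l$ in which $k$ is an ordinal root, $l$ is an ordinal node with no other parent, and $(s_k,s_l)$ is, up to order, in the list (9).*

*Proof.* See Appendix A.7.

## 4. Numerical Results and Discussion

The examples below illustrate Theorem 2 and are not used in the proofs.

**An exact $4\times3$ table.** Consider

$$
p=\frac1{78}\begin{pmatrix}16&4&1\\8&7&3\\3&7&8\\1&4&16\end{pmatrix}.
$$

The cumulative odds within the rows are $(\frac{16}5,20)$, $(\frac45,5)$, $(\frac15,\frac54)$ and $(\frac1{20},\frac5{16})$. Each step divides them by $4$. Within the columns they are $(\frac43,6,27)$, $(\frac29,1,\frac92)$ and $(\frac1{27},\frac16,\frac34)$. Each step divides them by $6$. The table is thus an LPM in both directions, with $w=\log4$ and $v=\log6$.

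**Two five-point scales.** With $v=w$ and equal centred cutpoints, compatibility reduces to $\theta_{12}=\theta_{21}$ and $\theta_{13}=\theta_{31}$. For $w=\log3$, a numerical solution has cutpoints $\pm0.622$ and $\pm1.976$. Both marginals are approximately

$$(0.2080,\ 0.1935,\ 0.1969,\ 0.1935,\ 0.2080).$$

Reversibility can therefore occur with a moderate effect and nearly balanced categories.

**Long chains.** By Remark 2, a square reversible table with $w>0$ defines a stationary Markov chain. On a path of $d$ nodes all its edges are loose, so exactly $d$ DAGs generate its law. There is thus no bound on the size of the trees in Theorem 3.

## 5. Conclusions

Apart from binary endpoints, an ordinal–ordinal edge in the LPM is identifiable at every parameter value for all but five pairs of sizes. In an admissible graph without binary nodes, the only remaining ambiguity is the position of the root in a tree of loose edges. These are population statements and give no finite-sample guarantee. Theorem 3 does not cover binary nodes or edges between two exponential-family nodes.

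## Appendix A. Proofs

### A.1 Proof of Lemma 1

Evaluating (6) at $(x_i,y_j)$ gives (4). Conversely, assume (4). The $x_i$ are distinct, as are the $y_j$. Let $Q$ be the polynomial of degree at most two in each variable that interpolates the common value in (4) for $i,j\le3$.

For $i\le3$, the polynomials $Q(x_i,\cdot)$ and $\mu_iA_i$ agree at $y_1,y_2,y_3$, so they are equal. It follows that, for every $j$, the polynomials $Q(\cdot,y_j)$ and $\lambda_jB_j$ agree at $x_1,x_2,x_3$, so they are equal. Finally, for every $i$, the polynomials $Q(x_i,\cdot)$ and $\mu_iA_i$ agree at all $y_j$, so they are equal too. ∎

### A.2 Proof of Lemma 2

Let $p$ be the reversible law. Because $\sigma(-z)=1-\sigma(z)$, the rotated table $p_{s+1-i,\,t+1-j}$ is also reversible. It has the same weights, and its cutpoint coordinates are $-b_{t-j}$ and $-a_{s-i}$. Put

$$d_j=D_1(b_j)-D_1(-b_{t-j}).$$

Then $d_0=d_t=0$. Since $D_1$ is strictly increasing, both $d_j$ and $d_{t-j}$ have the sign of $b_j+b_{t-j}$.

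Subtracting (5) for the two tables at $i=1$ gives

$$
d_{j+1}-d_{j-1}=\tilde D_j(a_2)-\tilde D_j(-a_{s-2}),\qquad 1\le j\le t-1.
$$

The right side has the sign $\varepsilon\in\{-1,0,1\}$ of $a_2+a_{s-2}$, for every $j$. Taking $j=1$ shows that $d_2$ has sign $\varepsilon$. Taking $j=t-1$ shows that $d_{t-2}$ has sign $-\varepsilon$. These two signs agree, so $\varepsilon=0$ and $d_{j+1}=d_{j-1}$ for all $j$.

If $t$ is odd, $d_0=d_t=0$ now forces every $d_j$ to vanish. If $t$ is even, the even-indexed terms vanish and the odd-indexed terms are all equal. The equality $d_1=d_{t-1}$ says that

$$
D_1(b)+D_1(-b)=\log\frac{1-b^2x_1^2}{1-b^2x_2^2}
$$

takes the same value at $b_1$ and $b_{t-1}$. Since $s\ge3$, we have $x_1^2>x_2^2$, so this function is strictly decreasing in $b^2$. As $b_1<b_{t-1}$, we obtain $b_1=-b_{t-1}$. Hence $d_1=0$, and again every $d_j$ vanishes.

Thus $b_j=-b_{t-j}$ for all $j$. Exchanging $X$ and $Y$ gives $a_i=-a_{s-i}$. ∎

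### A.3 Proof of Proposition 1

Define the symmetric polynomial

$$E(g,h)=(1-\alpha^2g^2)h^2-2\kappa gh+g^2-\alpha^2.$$

For $U,V>0$, the polynomial

$$
Q(x,y)=U^2V^2-\alpha^2U^2x^2-\alpha^2V^2y^2+x^2y^2-2\kappa UVxy
\tag{10}
$$

satisfies

$$
z^2Q(x,1/z)=V^2E(x/V,\,Uz),\qquad z^2Q(1/z,y)=U^2E(y/U,\,Vz).
\tag{11}
$$

**Necessity.** Take $Q$ from Lemma 1. By Lemma 2, $Q(-x,-y)$ also satisfies (6), with the multipliers in reverse order. Replacing $Q$ by $Q(x,y)+Q(-x,-y)$, we may assume

$$Q=c_0-c_1x^2-c_2y^2+c_3x^2y^2-2c_4xy.$$

Comparing coefficients in $Q(x_i,y)=\mu_iA_i(y)$ gives

$$
c_0-c_1x_i^2=\mu_i,\qquad 2c_4x_i=\mu_i(a_{i-1}+a_i),\qquad c_3x_i^2-c_2=\mu_ia_{i-1}a_i.
\tag{12}
$$

We first show that all five coefficients are positive. Let $i_0=\lfloor s/2\rfloor+1<s$. If $s$ is odd, then $x_{i_0}=0$ and $a_{i_0-1}a_{i_0}<0$. If $s$ is even, then $x_{i_0}>0$ and $a_{i_0-1}=0$. In both cases $x_s>x_{i_0}$ and $a_{s-1}a_s>0$.

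The third identity in (12), at $i_0$ and $s$, therefore gives $c_3>0$ and $c_2>0$. The same argument for columns gives $c_1>0$. The first two identities at $i=s$ give $c_0,c_4>0$.

Scale $Q$ so that $c_3=1$. Then $Q$ has the form (10), with

$$\alpha=(c_1c_2/c_0)^{1/4},\qquad U=\sqrt{c_1}/\alpha,\qquad V=\sqrt{c_2}/\alpha,\qquad \kappa=c_4/(UV).$$

Interleave the $a_i$ and $x_i$ by setting

$$g_{2i-s}=Ua_i\quad(0\le i\le s),\qquad g_{2i-s-1}=x_i/V\quad(1\le i\le s).$$

This sequence is odd, is positive for $n>0$, and has $g_{n-1}<g_{n+1}$. By (6) and (11), $E(g_n,g_{n+1})=0$ for $-s\le n<s$. Since $g_0=0$, we get $g_1=\alpha$.

For $|n|<s$, the polynomial $E(g_n,\cdot)$ is nonzero because $\kappa>0$, and it has the two distinct roots $g_{n\pm1}$. Its leading coefficient is therefore nonzero, and the formula for the sum of its roots is (7). Hence $g_n=f_n$ for $|n|\le s$, and $U=g_s=f_s$.

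The same argument applied to $Vb_j$ and $y_j/U$ identifies these with $f_{2j-t}$ and $f_{2j-t-1}$, and gives $V=f_t$. This is (8).

**Sufficiency.** We have $E(0,h)=(h-f_{-1})(h-f_1)$. If $E(f_{n-1},f_n)=0$, then $f_{n-1}$ is a root of $E(f_n,\cdot)$, and (7) says that the other root is $f_{n+1}$. By induction and oddness,

$$E(f_n,h)=(1-\alpha^2f_n^2)(h-f_{n-1})(h-f_{n+1}),\qquad |n|<\max(s,t).$$

Define $Q$ by (10) with $U=f_s$ and $V=f_t$. Then (8) and (11) give (6) with nonzero multipliers. All $A_i(y_j)$ and $B_j(x_i)$ are positive, so the multipliers share one sign. Replacing $Q$ by $-Q$ if necessary, Lemma 1 applies. ∎

### A.4 Solutions of the Recurrence

For $\rho\in[-1,1]$, let $\phi=\phi_\rho$ be the odd function solving

$$\phi''=2\phi^3-2\rho\phi,\qquad \phi(0)=0,\qquad\phi'(0)=1.$$

Then $\phi'^2=1-2\rho\phi^2+\phi^4$. In particular, $\phi_1=\tanh$ and $\phi_{-1}=\tan$.

For $\rho<1$, the function $\phi$ increases from $0$ to $\infty$ on $[0,\Omega_\rho)$, where

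$$\Omega_\rho=\int_0^\infty(1-2\rho z^2+z^4)^{-1/2}\,dz.$$

The substitution $z\mapsto1/z$ gives $\phi(\Omega_\rho-u)=1/\phi(u)$. Setting $\Omega_1=\infty$, we have for every $\rho$ and all $u,u'\in(0,\Omega_\rho)$

$$
\phi(u)\phi(u')<1\iff u+u'<\Omega_\rho.
\tag{13}
$$

We use Euler's addition theorem,

$$
\phi(u\pm u')=\frac{\phi(u)\phi'(u')\pm\phi(u')\phi'(u)}{1-\phi(u)^2\phi(u')^2}.
\tag{14}
$$

This is the addition formula for $\operatorname{sn}$ (Whittaker and Watson, 1927, §22.2), since $\phi(u)=\sqrt k\operatorname{sn}(u/\sqrt k,k)$ with $k+k^{-1}=2\rho$.

Adding the two versions of (14) shows that $f_n=\phi(nu)$ solves (7), with $\alpha=\phi(u)$ and $\kappa=\phi'(u)$. Multiplying them gives

$$
f_{m+n}f_{m-n}\,(1-f_m^2f_n^2)=f_m^2-f_n^2.
\tag{15}
$$

For small $u>0$ and $|\rho|<1$, the pairs $(\alpha,\kappa)$ cover an open set, namely small $\alpha>0$ with $|\kappa-1|<\alpha^2$. Both sides of (15) are rational functions of $(\alpha,\kappa)$. Hence (15) holds for every solution of (7) whose terms involved are defined.

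### A.5 Proof of Theorem 1

Suppose a reversible law exists.

**Six or more categories.** Take $Q$ from Lemma 1 and write

$$z^2Q(x,1/z)=Q_2(z)x^2+Q_1(z)x+Q_0(z),\qquad \deg Q_k\le2. \tag{16}$$

With $\omega=\tanh(w/2)$, define

$$R=Q_1^2-4Q_0Q_2-\omega^2(Q_2-Q_0)^2,\qquad \deg R\le4.$$

At $x=x_i$, expression (16) equals $\mu_i(z-a_{i-1})(z-a_i)$. So at $z=a_i$, for $1\le i\le s-1$, it vanishes at both $x_i$ and $x_{i+1}$, and it equals $Q_2(a_i)(x-x_i)(x-x_{i+1})$. Consequently

$$R(a_i)=Q_2(a_i)^2\left[(x_{i+1}-x_i)^2-\omega^2(1-x_ix_{i+1})^2\right]=0,$$

by (2) and the subtraction formula for $\tanh$.

At $z=1/y_1$, expression (16) equals $y_1^{-2}\lambda_1(1+x)(1-b_1x)$. Therefore

$$R(1/y_1)=y_1^{-4}\lambda_1^2(1+b_1)^2(1-\omega^2)>0.$$

Thus $R$ is nonzero and has $s-1$ distinct roots, which forces $s\le5$. By symmetry, $t\le5$.

**Four and five categories.** By symmetry take $(s,t)=(4,5)$. Proposition 1 gives

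$$
f_5f_1=\tanh\frac w4,\qquad f_5f_3=\tanh\frac{3w}4,\qquad f_4f_2=\tanh\frac v2,\qquad f_4^2=\tanh v.
\tag{17}
$$

The ordering of the cutpoints gives $0<f_1<f_3<f_5$ and $0<f_2<f_4$. With (17), this places $f_1,\dots,f_4$ in $(0,1)$. Put $\tau_n=\operatorname{artanh}f_n^2$ for $n\le4$. By (15), the equations (17) become

$$\tau_3-\tau_2=\frac w4,\qquad\tau_4-\tau_1=\frac{3w}4,\qquad\tau_3-\tau_1=\frac v2,\qquad\tau_4=v.$$

Eliminating $w$, $v$ and $\tau_4$ leaves $\tau_3=3(\tau_2-\tau_1)$.

Let $q=f_1f_3\in(0,1)$. By (15), $q=\tanh(\tau_2-\tau_1)$. The triple-angle formula, the relation $f_1^2=q^2/f_3^2$, and the addition formula for $\tanh$ give in turn

$$
f_3^2=\frac{q(3+q^2)}{1+3q^2},\qquad f_1^2=\frac{q(1+3q^2)}{3+q^2},\qquad f_2^2=\frac{q+f_1^2}{1+qf_1^2}=\frac{4q(1+q^2)}{3+2q^2+3q^4}.
$$

Applying (15) once more,

$$h:=f_2f_4=\frac{f_3^2-f_1^2}{1-q^2}=\frac{8q(1+q^2)}{3+10q^2+3q^4}.$$

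The last two equations in (17) say that $f_4^2=2h/(1+h^2)$. Since $h^2=f_2^2f_4^2$, it follows that

$$h^2=\frac{2f_2^2}{h}-1=\frac{8q^2}{3+2q^2+3q^4}.$$

Equating the two expressions for $h^2$ gives

$$0=8(1+q^2)^2(3+2q^2+3q^4)-(3+10q^2+3q^4)^2=(1-q^2)^2(15+34q^2+15q^4).$$

This is impossible for $0<q<1$. ∎

### A.6 Proof of Theorem 2

A binary ordered logit is an exponential family on $\{1,2\}$ with $\eta(z)=z$, the cutpoint being absorbed into the base measure. So (M2) covers $\min(s,t)=2<\max(s,t)$. Every positive $2\times2$ table with odds ratio different from one is reversible.

Now let $(s,t)$ be as in (9), in either order. It suffices to treat $w>0$. For $\rho\in[-1,1]$, choose $u=u(\rho)>0$, with $\max(t,s-1)\,u<\Omega_\rho$, such that

$$
\phi_\rho(tu)\,\phi_\rho((s-1)u)=\tanh\frac{(s-1)w}4.
\tag{18}
$$

The left side increases strictly from $0$ to a limit of at least $1$, so $u(\rho)$ exists and is unique. It is continuous in $\rho$, by this monotonicity and the continuous dependence of $\phi_\rho$ on $\rho$.

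By (13), $(s+t-1)u<\Omega_\rho$. Hence $f_n=\phi_\rho(nu)$ is strictly increasing for $|n|\le s+t-1$, solves (7) in that range, and has $f_sf_{t-1}<1$. Define $x_i,y_j,a_i,b_j$ by (8). The $a_i$ and $b_j$ increase strictly from $-1$ to $1$, and the $x_i$ and $y_j$ lie in $(-1,1)$.

It remains to make the lists $\operatorname{artanh}x_i$ and $\operatorname{artanh}y_j$ equally spaced. Both are antisymmetric, so a list of length three needs no condition. This settles $(3,3)$.

In the other cases, put $m=\min(s,t)$ and $M=\max(s,t)\in\{4,5\}$. Either $m=3$, or $m=M$ and the two lists coincide. The only condition is therefore

$$
\Delta(\rho):=\frac{\operatorname{artanh}(f_mf_{M-1})}{M-1}-\frac{\operatorname{artanh}(f_mf_{M-3})}{M-3}=0.
$$

At $\rho=-1$, the function $z\mapsto\operatorname{artanh}(f_m\tan z)$ vanishes at $0$ and is strictly convex on $[0,(M-1)u]$. Hence $\Delta(-1)>0$.

At $\rho=1$, we have $f_m<1$. The function $z\mapsto\operatorname{artanh}(f_m\tanh z)$ vanishes at $0$ and has derivative $f_m/(1+(1-f_m^2)\sinh^2z)$, so it is strictly concave for $z\ge0$. Hence $\Delta(1)<0$.

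By continuity, $\Delta(\rho)=0$ for some $\rho$. At that value, (2) holds with some $v>0$ and, by (18), with the prescribed $w$. Proposition 1 supplies the reversible law. ∎

### A.7 Proofs of Theorem 3 and Corollary 1

Statements about conditional laws are understood almost everywhere. Null sets do not affect (M1), whose proof compares conditionals at only three support points. We repeatedly use the following fact.

**(D)** The conditional law of a node given its parents changes whenever the value of a single parent changes. This holds because the weights are nonzero and distinct linear predictors give distinct laws.

**Flips.** A *flip* is the reversal of a loose edge $r\to l$ whose tail is a root. The result is acyclic, since $l$ becomes a root. The law $p$ remains an LPM, since $p(x_r)p(x_l\mid x_r)$ can be replaced by $p(x_l)p(x_r\mid x_l)$.

A flip changes no other parent set. It therefore preserves the undirected trees $\mathcal T_r$, moves one root by one step, and can be undone by another flip. Sequences of flips thus produce exactly the re-rootings in the theorem.

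It remains to show that if $p$ is an LPM on admissible DAGs $\mathcal G$ and $\mathcal G'$, then flips transform $\mathcal G'$ into $\mathcal G$. We use induction on $|\mathcal V|$, the case of one node being trivial. Let $k$ be a sink of $\mathcal G$.

**Case 1: $k$ is a sink of $\mathcal G'$.** In both graphs, the conditional of $X_k$ given its parents equals its conditional given all other variables. By (D), the parent sets agree. The marginal law on $\mathcal V\setminus\{k\}$ is an LPM on both induced subgraphs, so the induction hypothesis connects these by flips. Since $k$ has no children, they are also flips of the full graphs.

**Case 2: $k$ has a child in $\mathcal G'$.** Fix a topological order of $\mathcal G'$. Let $l$ be the last child of $k$, and let $\mathcal C$ consist of the nodes before $l$ other than $k$.

By the factorization over $\mathcal G'$, the law of $X_k$ given all other variables depends only on its parents, its children and their other parents. All of these lie in $\mathcal C\cup\{l\}$. Since $k$ is a sink of $\mathcal G$, (D) gives $\mathcal P_{\mathcal G}(k)\subseteq\mathcal C\cup\{l\}$.

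Condition on $\mathbf x_{\mathcal C}$. Then $X_l$ given $X_k$ follows its conditional from $\mathcal G'$, and $X_k$ given $X_l$ follows its conditional from $\mathcal G$. The first of these makes the pair dependent, so $l\in\mathcal P_{\mathcal G}(k)$. The conditioning variables only translate cutpoints or the argument of a link. The conditional law of the pair is therefore a bivariate LPM in both directions.

By admissibility and (M1), both nodes are ordinal. Their conditional law is thus reversible for almost every $\mathbf x_{\mathcal C}$.

The other parents of $k$ in $\mathcal G$ translate all its cutpoints by their weighted sum. By Lemma 2, at most one translation permits reversibility. That sum is therefore almost surely constant. The density is positive and the weights are nonzero, so $\mathcal P_{\mathcal G}(k)=\{l\}$. The same argument gives $\mathcal P_{\mathcal G'}(l)=\{k\}$.

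Neither conditional of the pair now depends on $\mathbf x_{\mathcal C}$. Compatible positive conditionals determine their joint law, so $(X_k,X_l)$ is independent of $\mathbf x_{\mathcal C}$ and its marginal law is reversible. Since $\mathcal P_{\mathcal G'}(k)\subseteq\mathcal C$, (D) shows that $k$ is a root of $\mathcal G'$.

We may therefore flip $k\to l$ in $\mathcal G'$. This reduces the number of children of $k$, so after finitely many steps we reach Case 1. Theorem 3 follows.

**Corollary 1.** If no edge of the stated kind exists, Theorem 1 shows that no loose edge leaves a root. Every $\mathcal T_r$ is then a single node, and the DAG is unique by Theorem 3. If such an edge exists, give its endpoints a reversible law from Theorem 2 and choose the other parameters arbitrarily. Flipping the edge yields a second DAG with the same law. ∎

## References

B. C. Arnold and S. J. Press. Compatible conditional distributions. *Journal of the American Statistical Association*, 84:152–156, 1989.

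B. C. Arnold, E. Castillo, and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

P. Griffiths and J. Harris. On Cayley's explicit solution to Poncelet's porism. *L'Enseignement Mathématique*, 24:31–40, 1978.

J. Liu, A. Gelman, J. Hill, Y.-S. Su, and J. Kropko. On the stationary distribution of iterative imputations. *Biometrika*, 101:155–173, 2014.

P. McCullagh. Regression models for ordinal data. *Journal of the Royal Statistical Society B*, 42:109–142, 1980.

E. M. McMillan. A problem in the stability of periodic systems. In *Topics in Modern Physics: A Tribute to Edward U. Condon*, 1971.

S. Mishra and U. Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942, 2026.

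S. Mishra, Y. Wang, C. K. Johnson, and U. Mitra. Epidemiological causal graph identification: Challenges, identifiability and algorithms. arXiv:2609.20676, 2026.

Y. Ni and B. Mallick. Ordinal causal discovery. In *Uncertainty in Artificial Intelligence*, 2022. arXiv:2201.07396.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

G. R. W. Quispel, J. A. G. Roberts, and C. J. Thompson. Integrable mappings and soliton equations. *Physics Letters A*, 126:419–421, 1988.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th edition. Cambridge University Press, 1927.
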